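# On the Number of Independence Tests Needed to Cut a Causal Graph

Claude

*Autonomous unpublished manuscript*

**Abstract**—Causal partitioning methods build a superstructure from conditional independence (CI) tests and then cut it. We determine how many tests this step needs. The causal graph is an arbitrary DAG on $n$ observed variables, and tests are exact and may have any order. For every fixed $k\ge7$, finding a balanced vertex cut of size at most $k$ in the skeleton, with a fixed slack in the balance, takes $n^{\lceil k/2\rceil}$ tests up to polylogarithmic factors. Both bounds concern randomized algorithms. For every fixed even $k\ge6$, building a superstructure that keeps all cuts of size at most $k$ takes $n^{k/2+1}$ tests, again up to such factors. The cuts we find support exact divide-and-conquer recovery of the skeleton without being enlarged by their neighbors.

**Index Terms**—Causal discovery, causal partitioning, superstructure, vertex cut, lower bound.

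## I. Introduction

Constraint-based causal discovery can require exponentially many CI tests, so it is attractive to split the variables first. The CPA method of Zhang et al. [1] does this in three steps. It builds a superstructure from the tests of order at most $k_{par}$, derives a vertex cut from an edge cut of the adjoint graph, and enlarges that cut by its neighbors. This uses $O(n^{2+k_{par}})$ tests [1, Lemma 5].

Whatever routine does the cutting, it can only find cuts that the superstructure has kept. We therefore ask which cuts of the true skeleton a given number of tests can be guaranteed to reveal. We assume exact tests of unrestricted order and no latent variables, but no sparsity. Our contributions are as follows.

- For fixed $k\ge3$, distinguishing a DAG with a balanced cut of size at most $k$ from a complete DAG needs $\Omega(n^{\lceil k/2\rceil}/\log^2n)$ tests.
- For fixed $k\ge7$, a randomized algorithm attains this exponent, given a fixed slack in the balance. So for $k_{par}\ge2$ and up to polylogarithmic factors, the test budget of CPA suffices for balanced cuts of size $2k_{par}+4$ and not for size $2k_{par}+5$. CPA's own superstructure can miss a balanced cut of size 3, for every fixed $k_{par}$.
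- For fixed even $k\ge6$, keeping all cuts of size at most $k$ has exponent exactly $k/2+1$.
- Once our algorithms have found a cut, $O(n^2)$ further tests replace the enlargement by neighbors.

## II. Related Work

*Partitioning.* SADA [2] calls a vertex cut of the skeleton a causal cut and searches for one using a sufficient condition. CPA [1] and Shah et al. [3] enlarge a partition of a superstructure. Xie and Geng [4] cut an undirected independence graph, and Li et al. [5] extend this to latent variables. These methods do not guarantee to find a small skeleton cut when one exists. In particular, the moral graph costs only $O(n^2)$ tests, but it is complete in our examples.

*Counting tests.* The PC algorithm [6] has an exponent governed by the maximum degree. Franquesa Monés et al. [7], building on [8], learn the essential graph with $n^{O(s)}$ tests, where $s$ is its largest undirected clique size, and show that $2^{\Omega(s)}$ tests are needed. Both parameters can be linear in $n$ when $k$ is constant. Separators of undirected graphical models are studied in [9], [10].

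*Borrowed ideas.* Our forward search conditions on learned ancestral sets, as in [7], [8]. Our backward search uses restriction to Markov blankets [4], [11], removal of candidate colliders [12], and inference of non-ancestors from minimal dependences [13]. Sampling terminals to find a balanced cut comes from [14]. Hiding missing edges in a clique underlies the lower bounds of [7], [15].

## III. Preliminaries

Let $G$ be an unknown DAG on $V$, with $|V|=n$. A *test* reports whether $u\perp v\mid Z$, that is, whether $Z$ d-separates the vertices $u$ and $v$. This is an exact CI test under the Markov and faithfulness assumptions. Its *order* is $|Z|$. All parameters except $n$ are fixed, and $n$ is sufficiently large.

The sets $An(\cdot)$ and $De(\cdot)$ of ancestors and descendants include their arguments. We write $Pa(v)$ for the parents of $v$ and $K(u,v)$ for the common children of $u$ and $v$. A set $Y$ is *ancestral* if $An(Y)=Y$.

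Let $M(W)$ be the moral graph of $G[An(W)]$. Then $u\perp v\mid Z$ if and only if $Z$ separates $u$ from $v$ in $M(Z\cup\{u,v\})$ [16]. Three standard facts follow.

- **(F1)** If $u\perp v\mid Z$ and $w\in An(Z\cup\{u,v\})\setminus\{u,v\}$, then $u\perp v\mid Z\cup\{w\}$.
- **(F2)** If nonadjacent $u,v$ lie in an ancestral set $Y$ disjoint from $K(u,v)$, then $u\perp v\mid Y\setminus\{u,v\}$.
- **(F3)** If $u,v$ are nonadjacent and $v\notin An(u)$, then $u\perp v\mid Pa(v)$.

**Definition 1.** A *cut* of a graph is a partition $(A,C,B)$ of $V$ with $A,B\neq\emptyset$ and no edge between $A$ and $B$. Its *size* is $|C|$. It is *$\alpha$-balanced* if $|A|,|B|\le\alpha n$. A *cross pair* has one vertex in $A$ and one in $B$.

**Definition 2.** A *superstructure* is an undirected graph on $V$ that contains the skeleton of $G$.

Every cut of a superstructure is a cut of $G$. Fix $1/2\le\alpha<\beta<1$ with $\beta\ge2/3$.

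**Problem 1.** Return a $\beta$-balanced cut of $G$ of size at most $k$, or correctly report that $G$ has no $\alpha$-balanced cut of size at most $k$.

**Problem 2.** Return a superstructure that has every cut of $G$ of size at most $k$.

## IV. Method

For a cut $(A,C,B)$ of $G$ and a cross pair $u,v$, put $\sigma(u,v)=|C\cap An(u,v)|$. Common children of the pair lie in $C\setminus An(u,v)$, so

$$\sigma(u,v)+|K(u,v)|\le|C|.\tag{1}$$

One term is therefore at most $|C|/2$. We give one search for each term, and then show that only a few pairs need an expensive search. All proofs are in the appendices.

### A. Deleting Edges

We maintain a superstructure $H$, initially complete.

**DELETE$(u,v,Z)$**, called when $u\perp v\mid Z$:

1. Remove $uv$ from $H$.
2. Add single vertices to $Z$ as long as some addition preserves the independence. Store $D_{uv}=V\setminus(Z\cup\{u,v\})$.
3. For each remaining edge $xy$ with $x,y\notin D_{uv}$, test $x\perp y\mid V\setminus(D_{uv}\cup\{x,y\})$. Call DELETE if it holds.

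**Lemma 1.** *We have $D_{uv}=De(K(u,v))$. After the call, every nonadjacent pair with the same common children as $u,v$ has been deleted. All calls together use $O(n^4)$ tests.*

### B. Forward Search

The *rank* $\rho(w)$ is the number of deleted pairs $xy$ with $w\in D_{xy}$. By Lemma 1, rank never decreases along an edge of $G$. Hence

$$P_{uv}=\{w:\rho(w)<\max(\rho(u),\rho(v))\}$$

is ancestral.

Given a cut $(A,C,B)$ of $G$, call $c\in C$ *two-sided* if it has parents in both $A$ and $B$. Call it *settled* if, in addition, all cross pairs of its parents have been deleted. A settled vertex has larger rank than each of its parents in $A\cup B$, because for each such pair $a,b$ the set $D_{ab}$ contains $c$ but neither $a$ nor $b$.

**Lemma 2.** *Let $u,v$ be nonadjacent, with $v\notin An(u)$, and let every two-sided vertex of $An(u,v)$ be settled. Put $S=C\cap An(u,v)$. Then $u\perp v\mid(P_{uv}\cup S)\setminus\{u,v\}$, or else $\{u,v\}\cup Pa(v)$ is contained in $A\cup C$ or in $B\cup C$.*

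**TRY$(u,v,s)$** tests $u\perp v\mid(P_{uv}\cup S)\setminus\{u,v\}$ for all $S\subseteq V$ with $|S|\le s$. At the first success it calls DELETE and stops.

**FORWARD$(s)$** makes $s+1$ passes over the edges $uv$ of $H$, calling TRY$(u,v,s)$ on each. Apart from DELETE, it uses $O(n^{s+2})$ tests.

**Lemma 3.** *After FORWARD$(s)$, for every cut of $G$, all cross pairs with $\sigma\le s$ have been deleted. Moreover, TRY$(u,v,s+1)$ then deletes any remaining cross pair with $\sigma(u,v)=s+1$.*

### C. Backward Search

It is not enough to guess the common children and condition on everything else, since they may have many descendants. The next procedure removes those descendants without guessing them. For distinct $x,y\in W$, write $x\sim_Wy$ if $x\not\perp y\mid W\setminus\{x,y\}$. For a fixed pair $u,v\in W$, call $x\in W\setminus\{u,v\}$ *loose in $W$* if $x\not\sim_Wu$ or $x\not\sim_Wv$.

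**BACKWARD$(u,v,t)$.** Let $I$ be the common neighborhood of $u,v$ in $H$, and set $W=V$. Repeat at most $t+1$ times:

1. Remove loose vertices from $W$, one at a time, until none is left.
2. If $u\not\sim_{W\setminus T}v$ for some $T\subseteq I\cap W$ with $|T|\le t$, call DELETE and stop.
3. Find a smallest $T\subseteq I\cap W$ with $|T|\le t-1$ such that some vertex is loose in $W\setminus T$. If there is none, stop. Otherwise replace $W$ by $W\setminus T$.

**Lemma 4.** *Let $t\ge1$. BACKWARD$(u,v,t)$ deletes $uv$ whenever $u,v$ are nonadjacent and $|K(u,v)|\le t$. Apart from DELETE, it always uses $O(n^2+n|I|^{t-1})$ tests.*

### D. The Algorithms

For disjoint sets $X,Y$ of $q$ vertices each, a *linkage* consists of $q$ vertex-disjoint paths from $X$ to $Y$ in $H$. It is *shortest* if it has the fewest vertices. One can be found by minimum-cost flow.

**Lemma 5.** *The degrees in $H$ of the vertices of a shortest linkage sum to at most $7qn$.*

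In both algorithms, $t=\lceil k/2\rceil$, and edges that have already been deleted are skipped.

**Algorithm 1 (a balanced cut).** Put $\varepsilon=(\beta-\alpha)/3$.

1. Run FORWARD$(t-2)$.
2. Repeat $2^k$ times:
   - Draw $L=\lceil\varepsilon^{-2}(k+3)\ln n\rceil$ independent uniform vertices.
   - For every two disjoint $(k+1)$-sets of drawn vertices, find a shortest linkage if one exists.
   - Then run TRY$(u,v,t-1)$ and BACKWARD$(u,v,t)$ on every edge $uv$ of these linkages.
3. Return a $\beta$-balanced cut of $H$ of size at most $k$ if one exists. Otherwise report "none".

**Theorem 1.** *For fixed $k\ge7$, Algorithm 1 solves Problem 1 with probability at least $1-1/n$, using $O(n^{\lceil k/2\rceil}\log^{2k+2}n)$ tests.*

**Algorithm 2 (all cuts).**

1. Run FORWARD$(t-1)$.
2. Repeat $2^k$ times:
   - For each power of two $m\le2n$, choose a set $X_m$ of size $O(n\log n/m)$. If $m\le2(k+1)$, take $X_m=V$. Otherwise require $X_m$ to contain $k+1$ vertices of every common neighborhood in $H$ of size greater than $m/2$.
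   - For each $m$, mark the edges that have an endpoint in $X_m$ and at most $m$ common neighbors.
   - Then run BACKWARD$(u,v,t)$ on every marked edge $uv$.
3. Return $H$.

**Theorem 2.** *For fixed $k\ge5$, Algorithm 2 solves Problem 2 deterministically, using $O(n^{\lceil k/2\rceil+1}\log n)$ tests.*

### E. Recovering the Skeleton

**Theorem 3.** *Let $(A,C,B)$ be a cut of size at most $k$ of the graph $H$ built by either algorithm. The skeleton of $G$ is determined by at most $2^k\binom n2$ further tests and the PC adjacency search on $A\cup C$ and on $B\cup C$.*

After a successful run of Algorithm 1, each subproblem thus has at most $\beta n+k$ variables, however large the degrees in $C$ are.

## V. Lower Bounds

Arrange the vertices in consecutive blocks

$$S,\ A_1,\ B_1,\ \{c_1\},\ A_2,\ B_2,\ \{c_2\},\ A_3,\ B_3,\ T.$$

Put $A=\bigcup A_i$, $B=\bigcup B_i$ and $C=S\cup\{c_1,c_2\}\cup T$. Draw an edge from every vertex to every later vertex, except between $A$ and $B$. Then $(A,C,B)$ is a cut.

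**Lemma 6.** *Suppose $x\perp y\mid Z$ in this DAG. Then $x,y$ is a cross pair, $S\subseteq Z$ and $T\cap Z=\emptyset$. Let $j$ be the larger index of the blocks containing $x$ and $y$. If $j\le2$, then $B_{j+1}\cap Z=\emptyset$. If $j\ge2$, then $Z$ contains $\bigcup_{i<j}A_i$ or $\bigcup_{i<j}B_i$.*

Let $\ell=\lceil k\log_2n\rceil$. We use two choices of block sizes.

- **Family I.** Put $t=\lceil k/2\rceil$, $|S|=t-2$ and $|T|=t-1$. The blocks $A_1,B_1,A_3,B_3$ have size $\ell$. The remaining vertices are split as evenly as possible between $A_2$ and $B_2$. The cut is $1/2$-balanced and has size $2t-1\le k$.
- **Family II.** Put $t=\lfloor k/2\rfloor$ and $|S|=|T|=t-1$. The blocks $A_1,B_1,B_3$ have size $\ell$, the blocks $A_2,A_3$ are empty, and $B_2$ takes the rest. The cut has size $2t\le k$.

**Theorem 4.** *Fix $k\ge3$. In the worst case, an adaptive randomized algorithm with success probability at least $2/3$ needs $\Omega(n^{\lceil k/2\rceil}/\log^2n)$ tests for Problem 1 and $\Omega(n^{\lfloor k/2\rfloor+1}/\log^2n)$ tests for Problem 2. These bounds already hold for distinguishing Families I and II, respectively, from a complete DAG.*

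In Family I, both $V_1=A\cup C$ and $V_2=B\cup C$ are cliques. They therefore form a causal partitioning in the sense of [1], with cut ratio $|C|/\min(|V_1|,|V_2|)\le2k/n$. A complete DAG has no causal partitioning into two proper subsets. So the first bound applies to every valid method that makes a proper split whenever a ratio of $2k/n$ is available.

Family I with $k=3$ also shows what the usual superstructures lose. Its moral graph is complete because $T\ne\emptyset$. By Lemma 6, tests of order below $\ell$ separate only pairs in $A_1\times B_1$. Hence, for fixed $k_{par}$, CPA's superstructure has no cut of size below $n-2\ell$, although $G$ has a balanced cut of size 3.

## VI. Conclusion

With exact tests, the exponent of the test complexity is $\lceil k/2\rceil$ for Problem 1 when $k\ge7$, and $k/2+1$ for Problem 2 when $k\ge6$ is even. For odd $k\ge5$, our two exponents for Problem 2 differ by one, and we have not closed this gap.

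The algorithms run in polynomial time for fixed $k$, but the stated exponents count tests only. Their conditioning sets can be large, and we make no finite-sample claim.

## VII. Appendices

The proofs appear in this order:

- Appendices VII-A to VII-E: Lemmas 1 to 5
- Appendices VII-F to VII-H: Theorems 1 to 3
- Appendix VII-I: Lemma 6
- Appendix VII-J: Theorem 4

### A. Proof of Lemma 1

*Proof.* Let $Y=Z\cup\{u,v\}$ at the end of step 2, and let $D=De(K(u,v))$. By (F1), $Y$ is ancestral. It contains no common child, since that would make $uv$ an edge of $M(Y)$. Thus $Y\cap D=\emptyset$.

Suppose some vertex lies outside $Y\cup D$, and let $w$ be the topologically first one. Its parents are outside $D$, so they are in $Y$. Then $Y\cup\{w\}$ is ancestral, and by (F2) step 2 could have added $w$. This contradiction gives $D_{uv}=D$.

Let $x,y$ be nonadjacent with $K(x,y)=K(u,v)$. By acyclicity, $x,y\notin D$. Applying (F2) to $V\setminus D$ shows that step 3 deletes $xy$ if it is still present.

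Each pair is deleted at most once, and each call makes $O(n^2)$ tests of its own. □

### B. Proof of Lemma 2

*Proof.* Put $r=\max(\rho(u),\rho(v))$ and $Y=P_{uv}\cup An(u,v)$. Suppose the stated independence fails. Then $M(Y)$ has a path from $u$ to $v$ whose interior avoids $P_{uv}\cup S$. Its interior vertices lie in $An(u,v)\cap(A\cup B)$ and have rank exactly $r$.

1) *The interior is nonempty.* A common child of $u,v$ has rank at least $r$ and is not in $An(u,v)$. It is therefore outside $Y$, and $uv$ is not an edge of $M(Y)$.

2) *No edge of $M(Y)$ between $A$ and $B$ has an endpoint of rank $r$.* Such an edge would come from a two-sided common child $c\in Y$ with $\rho(c)\ge r$. Then $c\in An(u,v)$ and $\rho(c)=r$, which is impossible for a settled vertex with such a parent.

By 1) and 2), the interior lies on one side, say in $A$, and $u,v\in A\cup C$.

Let $w\in A$ be the neighbor of $v$ on the path. Since $v\notin An(u)$, the vertex $v$ has no child in $An(u,v)$, and hence no child of rank at least $r$ in $Y$. So $w$ is not a child of $v$ and shares no child in $Y$ with it. Thus $w\in Pa(v)$ and $\rho(w)=\rho(v)=r$.

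If $v$ also had a parent in $B$, it would be two-sided and not settled. Therefore $Pa(v)\subseteq A\cup C$. □

### C. Proof of Lemma 3

*Proof.* Suppose all cross pairs with $\sigma<i$ have been deleted, and let $u,v$ be a cross pair with $\sigma(u,v)=i$. Name them so that $v\notin An(u)$.

If $c\in An(u,v)$ has parents $a\in A$ and $b\in B$, then $c\in C$ and $An(a,b)\subseteq An(u,v)\setminus\{c\}$. So $\sigma(a,b)<i$, and every two-sided vertex of $An(u,v)$ is settled.

The second alternative of Lemma 2 is impossible for a cross pair. Hence TRY with any parameter at least $i$ deletes $uv$. By induction, for $i\le s$, all cross pairs with $\sigma\le i$ are gone after pass $i+1$. The case $i=s+1$ gives the last assertion. □

### D. Proof of Lemma 4

*Proof.* Step 1 makes $O(n)$ scans in total, each of $O(n)$ tests. Steps 2 and 3 use $O(n+|I|^t+n|I|^{t-1})$ tests. Since $|I|\le n$, the count follows.

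Now let $u,v$ be nonadjacent with $|K(u,v)|\le t$, and note that $K(u,v)\subseteq I$. A *$W$-path* is a path in $M(W)$ whose interior avoids $W$. Thus $x\sim_Wy$ exactly when a $W$-path joins $x$ and $y$. Call $W\supseteq\{u,v\}$ *safe* if no $W$-path from $u$ to $v$ has an interior vertex. The set $V$ is safe. Every safe $W$ has four properties.

1) *If $W$ contains no common child, then $u\not\sim_Wv$.* A common child $c\in An(W)\setminus W$ would give the $W$-path $u,c,v$. So $An(W)$ has no common child, and the edge $uv$ is also absent from $M(W)$.

2) *If $x$ is loose in $W$, then $W\setminus\{x\}$ is safe.* A path violating safety lies in $M(W)$ and must pass through $x$. Its two halves would give $x\sim_Wu$ and $x\sim_Wv$.

3) *If $T\subseteq W\setminus\{u,v\}$ is disjoint from $An(W\setminus T)$, then $W\setminus T$ is safe.* Indeed, every $(W\setminus T)$-path is then a $W$-path.

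4) *If $x\in W\setminus\{u,v\}$ has no proper descendant in $W$ and is not loose, then $x\in K(u,v)$.* Such an $x$ has no child in $An(W)$. Its neighbors in $M(W)$ are therefore its parents, which are pairwise adjacent there. Take $W$-paths from $x$ to $u$ and to $v$, with second vertices $p$ and $p'$. Bypassing $x$ gives a walk from $u$ to $v$ whose interior avoids $W$. Unless $p=u$ and $p'=v$, this walk does not use the edge $uv$, so it contains a path violating safety.

We next show that the procedure keeps $W$ safe. Step 1 does so by 2). In step 3, the chosen $T$ is nonempty, since $W$ has no loose vertex. Let $x\not\sim_{W\setminus T}y$ with $y\in\{u,v\}$ and $x\notin\{u,v\}$. By minimality of $T$, restoring any $w\in T$ destroys this independence. So $w\notin An(W\setminus T)$ by (F1), and 3) applies.

Moreover, the topologically last vertex of $T$ has no proper descendant in $W$. It is a common child by 4). Thus step 3 can shrink $W$ at most $t$ times.

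It remains to show that step 3 finds a set whenever step 2 fails. Starting from $W$, repeatedly remove a common child that has no proper descendant in the current set, for as long as possible. Let $T'$ be the removed set. Then $T'\subseteq I$, $|T'|\le t$, and $W'=W\setminus T'$ is safe by 3).

Since step 2 failed, $W'$ contains a common child $c$ by 1). Hence $|T'|\le t-1$. Let $x$ be the topologically last vertex of $De(c)\cap W'$. It differs from $u$ and $v$ and has no proper descendant in $W'$. It is not a common child, because the removal has stopped. By 4), $x$ is loose in $W'$, so $T'$ is eligible in step 3.

Consequently step 2 succeeds within $t+1$ iterations. □

### E. Proof of Lemma 5

*Proof.* Each path of a shortest linkage is induced, so edges within paths contribute at most $2n$ to the degree sum. A vertex outside the linkage has at most three neighbors on each path, since otherwise it provides a shortcut. Such edges contribute at most $3qn$.

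Consider two of the paths, $p_1\dots p_a$ and $p'_1\dots p'_b$, both written from $X$ to $Y$. Suppose $p_ip'_j$ and $p_{i'}p'_{j'}$ are edges with $i+j=i'+j'$ and $i'\ge i+2$. Then

$$p_1\dots p_i\,p'_j\dots p'_b\qquad\text{and}\qquad p'_1\dots p'_{j'}\,p_{i'}\dots p_a$$

are disjoint paths from $X$ to $Y$ that omit $p_{i+1}$, contradicting minimality.

So each value of $i+j$ accounts for at most two edges, and at most $2(a+b)$ edges join the two paths. Over all pairs of paths, these edges contribute at most $4(q-1)n$. The total is at most $7qn$. □

### F. Proof of Theorem 1

*Proof.* Every returned cut is a cut of $G$. Suppose $G$ has an $\alpha$-balanced cut $(A,C,B)$ with $|C|\le k$. Call a cross pair a *survivor* if it is still an edge of $H$.

Group the cross pairs by their sets of common children. These sets are subsets of $C$, so there are at most $2^k$ groups. By Lemma 1, deleting one survivor deletes its entire group.

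Consider a round that starts with no $\beta$-balanced cut of size at most $k$ in $H$. We show that it deletes a survivor with probability at least $1-n^{-2}$.

1) For every $C'$ with $|C'|\le k$, the graph $H-C'$ has a component $Q(C')$ with more than $\beta n$ vertices. Otherwise, collect components in decreasing order of size until they hold at least $n/3$ vertices. Since $\beta\ge2/3$, this gives a $\beta$-balanced cut.

2) Consider the sets $Q(C')$, $A\cup C$ and $B\cup C$. There are at most $(n+1)^k+2$ of them. By Hoeffding's inequality, the sample frequency of any one differs from its density by more than $\varepsilon$ with probability at most $2n^{-2(k+3)}$. So with probability at least $1-n^{-2}$, none does. Assume this event.

3) Let $X$ and $Y$ be the drawn vertices in $A$ and in $B$. Suppose a set $C'$ of size at most $k$ meets every $X$–$Y$ path in $H$. Then $Q(C')$ misses $X$ or misses $Y$, so its sample points all lie in $B\cup C$ or all lie in $A\cup C$. This gives $\beta-\varepsilon<\alpha+k/n+\varepsilon$, which is false for large $n$. By Menger's theorem, $H$ has $k+1$ disjoint $X$–$Y$ paths.

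4) The algorithm therefore finds a linkage between a $(k+1)$-subset of $A$ and one of $B$. One of its paths avoids $C$ and so contains a survivor $uv$. By (1), either $\sigma(u,v)\le t-1$ or $|K(u,v)|\le t$. By Lemma 3 or Lemma 4, $uv$ is deleted in this round.

Cuts of $H$ persist as edges are deleted, and $(A,C,B)$ is a cut of $H$ once no survivor remains. The failure probability is thus at most $2^k/n^2\le1/n$.

Finally we count tests. FORWARD uses $O(n^t)$ and DELETE uses $O(n^4)$, where $t\ge4$. A linkage has fewer than $n$ edges, so its calls to TRY use $O(n^t)$ tests. By Lemma 5, the common neighborhoods $I_e$ of its edges satisfy $\sum_e|I_e|=O(n)$. Its calls to BACKWARD therefore use

$$O\Big(n^3+n\sum_e|I_e|^{t-1}\Big)=O(n^t)$$

tests. There are at most $2^kL^{2k+2}$ linkages. □

### G. Proof of Theorem 2

*Proof.* To construct $X_m$ for $m>2(k+1)$, split each relevant common neighborhood into $k+1$ disjoint pieces of size at least $m/(4(k+1))$. There are $O(n^2)$ pieces. Some vertex always lies in an $\Omega(m/n)$ fraction of the pieces not yet hit, so greedy selection hits them all with $O(n\log n/m)$ vertices.

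Fix a cut of $G$ of size at most $k$, and define survivors and groups as in Appendix VII-F. After FORWARD, each survivor has $\sigma\ge t$, and hence at most $t$ common children by (1). By Lemmas 1 and 4, it suffices to show that each round marks a survivor if one exists.

Choose a survivor $uv$ whose number $\mu$ of common neighbors is largest. Let $m$ be the least power of two with $m\ge\max(\mu,1)$. If $m\le2(k+1)$, then $uv$ is marked. Otherwise $X_m$ contains a common neighbor $x\notin C$. One of $xu$ and $xv$ is then a survivor. It has at most $\mu\le m$ common neighbors, so it is marked.

Level $m$ marks $O(n^2\log n/m)$ edges, each costing $O(n^2+nm^{t-1})$ tests. As $t\ge3$, the sum over powers of two is $O(n^{t+1}\log n)$. This bound also covers FORWARD and DELETE. □

### H. Proof of Theorem 3

*Proof.* All cross pairs have been deleted, so every two-sided vertex is settled. Keep the ranks fixed. For each edge $uv$ of $H$ and each $S\subseteq C$, test $u\perp v\mid(P_{uv}\cup S)\setminus\{u,v\}$, and discard the edge if this holds.

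Let $uv$ be a false edge that remains, named so that $v\notin An(u)$. By Lemma 2, one of $A\cup C$ and $B\cup C$ contains $\{u,v\}\cup Pa(v)$. The PC search on that set never removes a true edge, so $Pa(v)$ remains among its candidate conditioning sets. By (F3), it removes $uv$.

Discarding the edges removed by either search therefore leaves exactly the skeleton. □

### I. Proof of Lemma 6

*Proof.* Only cross pairs are nonadjacent, so we may take $x\in A$ and $y\in B$. The vertices of $S$ are common parents and must lie in $Z$.

The set $Z$ contains no descendant of a common child. This excludes $T$. For $j\le2$ it also excludes $B_{j+1}$, because $c_j$ is a common child.

If $j\ge2$, then $c_{j-1}\in An(x,y)$. Suppose $a\in\bigcup_{i<j}A_i$ and $b\in\bigcup_{i<j}B_i$ both lie outside $Z$. They are parents of $c_{j-1}$, hence adjacent in $M(Z\cup\{x,y\})$. Since $A$ and $B$ are cliques, $x,a,b,y$ is a path avoiding $Z$ once repetitions are removed. This contradicts the independence. □

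### J. Proof of Theorem 4

*Proof.* Label the vertices uniformly at random, and fix a test $(x,y,Z)$. We bound the probability $p$ that it reports independence.

Let $U,U'$ be two blocks, and condition on the labels of all other blocks. Then $U$ is a uniform subset of $U\cup U'$ of its prescribed size, and at most one such subset equals $Z\cap(U\cup U')$. Hence

$$\Pr\big[U\subseteq Z,\ U'\cap Z=\emptyset\ \big|\ \text{other blocks}\big]\le\binom{|U|+|U'|}{|U|}^{-1}.\tag{2}$$

For Family I, Lemma 6 leaves three cases.

1) If $j=1$, both endpoints lie in $A_1\cup B_1$, which has probability $O(\ell^2/n^2)$. Applying (2) to $(S,B_2)$ gives a further factor $O(n^{-(t-2)})$.

2) If $j=2$, apply (2) to $(A_1,B_3)$ and to $(B_1,B_3)$. The probability is at most $2\binom{2\ell}{\ell}^{-1}\le2n^{-k}$.

3) If $j=3$, an endpoint lies in $A_3\cup B_3$, which has probability $O(\ell/n)$. Applying (2) to $(A_2,T)$ and to $(B_2,T)$ gives a further factor $O(n^{-(t-1)})$.

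Thus $p=O(\ell^2/n^t)$ for Family I.

For Family II, case 1) gives $O(\ell^2/n^{t+1})$ because $|S|=t-1$. Case 2) is unchanged. In case 3), one endpoint lies in $A_1$ and the other in $B_3$, which has probability $O(\ell^2/n^2)$. Since $Z$ omits the endpoints, $A_1\not\subseteq Z$, so $B_2\subseteq Z$. Applying (2) to $(B_2,T)$ gives a further factor $O(n^{-(t-1)})$. Thus $p=O(\ell^2/n^{t+1})$ for Family II.

Let $p^*$ be the resulting bound for the family in question. Take an algorithm that makes at most $N$ tests, and fix its random choices. On a complete DAG every test reports dependence, so the algorithm follows a fixed list of tests. On a randomly labeled member of the family, its run is identical except with probability at most $Np^*$.

Averaging over the random choices, the probability of any output event differs by at most $Np^*$ between the two inputs. Distinguishing them with success probability $2/3$ therefore requires $Np^*\ge1/3$.

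For Problem 1, "none" is the only correct output on a complete DAG, and it is incorrect on Family I. For Problem 2, the complete graph is the only correct output on a complete DAG, and it is incorrect on Family II. Both bounds follow. □
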